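# Error Exponents of Classification with SGD and Random Features: How the Rate Depends on the Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong low-noise condition, stochastic gradient descent on random features reduces the excess classification error exponentially fast. The known guarantee gives the same rate for every sufficiently large number $M$ of features. We ask whether the true rate is also independent of $M$, and show that it is not. For random radial basis features of a Matérn kernel and for one-dimensional ReLU features, we determine the rate at small margins, up to subpolynomial factors, for every polynomial scaling of $M$ with the regularization parameter $\lambda$. As $M$ grows, the rate first deteriorates by a power of $\lambda$ and then recovers, although the limiting classifier is Bayes optimal throughout. We also find the worst possible deterioration. If the kernel satisfies a sup-norm interpolation inequality with exponent $p<1/2$, every bounded feature map inherits it with any exponent above $p/(1-p)$, and this value is sharp. Accordingly, the rate can fall from order $\lambda^{p}$ to order $\lambda^{p/(1-p)}$, and no further once the features approximate the target. Random Fourier features of the same kernel lose at most a constant factor.

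## 1 Introduction

Random features (Rahimi and Recht, 2008) replace a kernel by a finite-dimensional model that stochastic gradient descent (SGD) can train in constant memory. In classification, this combination has an unusually strong guarantee. When the label probabilities stay away from $1/2$, the excess error of kernel methods can decay exponentially in the sample size (Koltchinskii and Beznosova, 2005; Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019). Yashima et al. (2021) proved that a fixed number of random features preserves this behavior. With margin $m$ and regularization parameter $\lambda$, their bound after $T$ steps is $2\exp(-c\,m^2\lambda^2T)$, for a number of features of order at least $\lambda^{-6}$. Yamasaki and Sonoda (2021) obtained exponential convergence with optimized features and the squared loss.

Since $M$ does not appear in the exponent, one may expect that extra features cost time but never cost samples. An upper bound cannot settle this. A second question concerns the assumption behind the bound. Yashima et al. require an interpolation inequality in the space generated by the kernel together with its approximation, and verify it for Fourier features of Gaussian and similarly smooth kernels. They do not determine when it follows from the corresponding inequality for the kernel alone.

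This study answers both questions through one mechanism. A finite sample of features can contain a narrow bump whose norm is far smaller than its norm under the exact kernel. Regularization does not suppress such a bump, so a few unlucky labels inside it suffice to flip the prediction. With few features no narrow bump is drawn, and with many features each one is heavily penalized. The damage is greatest in between.

**Remark** The effect differs from double descent (Belkin et al., 2019; Mei and Montanari, 2022), which occurs when $M$ is comparable to the sample size. Here the sample size tends to infinity first, and the location of the peak is set by $\lambda$.

**Our Contributions** First, Section 3 determines how interpolation inequalities pass from a kernel to its random features. The critical exponent changes from $p$ to at most $p/(1-p)$, this loss is attained, and Fourier features avoid it. Second, Section 4 gives matching upper and lower bounds on the exponential rate of averaged SGD as a function of $M$. The rate is not monotone, and its decline can persist under the best choice of $\lambda$.

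## 2 Problem Setting

### 2.1 Binary Classification Problem

Let $\mathcal X$ be a compact metric space and let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ whose marginal $\rho_{\mathcal X}$ has full support. We write $\|\cdot\|_2$ for the norm of $L^2(\rho_{\mathcal X})$ and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. We use the logistic loss $l(\zeta,y)=\log(1+e^{-y\zeta})$ and put $\sigma(\zeta)=1/(1+e^{-\zeta})$.

The Bayes rule $g_*$ is defined by $\rho(1|x)=\sigma(g_*(x))$. We assume that it is continuous with $\|g_*\|_\infty\le1$. The strong low-noise condition with margin $m$ means $|g_*|\ge m$. The excess classification error is
$$\mathcal R(g)-\mathcal R(g_*)=\int|2\sigma(g_*)-1|\,\mathbf 1\{\operatorname{sgn}g\ne\operatorname{sgn}g_*\}\,d\rho_{\mathcal X}.$$

### 2.2 Kernel Methods and Random Features

Let $\omega_1,\omega_2,\dots$ be independent with law $\tau$, put $\varphi_i=\varphi(\cdot,\omega_i)$, and define
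$$k(x,x')=\mathbb E[\varphi_1(x)\varphi_1(x')],\qquad k_M(x,x')=\frac1M\sum_{i=1}^M\varphi_i(x)\varphi_i(x').$$

**Assumption 1.** *The map $\varphi$ is real, measurable, continuous in $x$, and satisfies $|\varphi|\le R$.*

This assumption is in force throughout. The reproducing kernel Hilbert space of a kernel $\kappa$ is denoted by $\mathcal H_\kappa$, and its norm by $\|\cdot\|_\kappa$. We will use
$$\Big\|\sum_{i\le M}c_i\varphi_i\Big\|_{k_M}^2\le M\sum_{i\le M}c_i^2,\qquad \|f_1+f_2\|_{k+k_M}^2\le\|f_1\|_k^2+\|f_2\|_{k_M}^2.\tag{1}$$

### 2.3 Averaged Stochastic Gradient Descent

We study the algorithm of Yashima et al. (2021), run with a kernel $\kappa\in\{k,k_M\}$. Fix $\gamma\ge1$, start at $g_1=0$, and use independent samples $(x_t,y_t)\sim\rho$:
$$g_{t+1}=g_t-\eta_t\big(\partial_\zeta l(g_t(x_t),y_t)\,\kappa(\cdot,x_t)+\lambda g_t\big),\qquad \eta_t=\frac2{\lambda(\gamma+t)},$$
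$$\bar g_{T+1}=\sum_{t=1}^{T+1}\alpha_tg_t,\qquad \alpha_t=\frac{2(\gamma+t-1)}{(2\gamma+T)(T+1)}.$$
Our object is the *error exponent*
$$I_\kappa(\lambda)=\liminf_{T\to\infty}\,-\frac1T\log\mathbb E\big[\mathcal R(\bar g_{T+1})-\mathcal R(g_*)\big],$$
where the expectation is over the samples with the features held fixed. All our upper bounds on $I_\kappa$ also hold for the upper limit.

## 3 Norm Analysis of Random Features

### 3.1 Analysis for General Feature Maps

The sharpest peak that a regularized model can afford is measured by its *maximal leverage*
$$N_\kappa(\lambda)=\sup_{0\ne f\in\mathcal H_\kappa}\frac{\|f\|_\infty^2}{\|f\|_2^2+\lambda\|f\|_\kappa^2}.$$
This is the reciprocal of the minimum of the regularized Christoffel function (Pauwels et al., 2018).

For $0<r<1$, an inequality $\|f\|_\infty\le C\|f\|_\kappa^r\|f\|_2^{1-r}$ is equivalent to a bound $N_\kappa(\lambda)\le C'\lambda^{-r}$ for all $\lambda>0$. One direction is the weighted arithmetic–geometric mean inequality. For the other, take $\lambda=\|f\|_2^2/\|f\|_\kappa^2$. The following assumption is therefore the usual interpolation condition on a kernel (Steinwart et al., 2009; see also Fischer and Steinwart, 2020).

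**Assumption 2.** *There are $K>0$ and $0<p<1$ such that $N_k(\lambda)\le K\lambda^{-p}$ for all $\lambda>0$.*

We say that the features satisfy the *norm condition with exponent $r$* if, for every $\delta\in(0,1)$, there is $C(\delta)$ such that for each $M$, with probability at least $1-\delta$,
$$\|f\|_\infty\le C(\delta)\,\|f\|_{k+k_M}^r\,\|f\|_2^{1-r}\qquad\text{for all }f\in\mathcal H_{k+k_M}.$$
This is Assumption 3 of Yashima et al. (2021).

**Theorem 1.** *Suppose Assumption 2 holds with $p<1/2$, and put $q=p/(1-p)$. There is $C=C(K,p)$ such that, for each $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{M\ge1}N_{k+k_M}(\lambda)\le C\delta^{-1}\lambda^{-q}.$$
*The norm condition holds with every exponent $r\in(q,1)$.*

### 3.2 Further Analysis for Specific Feature Maps

The results for specific features use the following geometry, which allows separated classes.

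**Assumption 3.** *$\mathcal X\subset\mathbb R^d$ is a finite union of disjoint closed axis-parallel cubes with sides at least $2L$. The density of $\rho_{\mathcal X}$ lies between two positive constants.*

The Matérn kernel of order $\nu>0$ has spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$ and is normalized by $k(x,x)=1$. It satisfies Assumption 2 with $p=d/(2\nu+d)$, as recalled in Appendix A. We consider three feature maps.

* **Fourier features.** For a continuous shift-invariant kernel with $k(x,x)=1$, take $\sqrt2\cos(\omega^\top x+b)$, with $\omega$ drawn from the spectral measure and $b$ uniform on $[0,2\pi]$.

* **Radial features.** Let $\nu>d/2$, $b_{z,w}(x)=e^{-|x-z|^2/w^2}$ and $D=\operatorname{dist}(z,\mathcal X)/w$. Take
$$\varphi(\cdot,(z,w))=Re^{D^2}b_{z,w},\qquad \tau(dz,dw)\propto e^{-2D^2}w^{2\nu-d-1}e^{-w^2/2}\,dz\,dw$$
on $\mathbb R^d\times(0,\infty)$. These are Gaussian bumps with random centers and widths, scaled to have maximum $R$ on $\mathcal X$. For a suitable $R$, their kernel is exactly the Matérn kernel (Appendix A).

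* **ReLU features.** For $d=1$ and $\mathcal X\subset(0,1)$, take $(x-z)_+$ with the knot $z$ uniform on $[0,1]$. Here Assumption 2 holds with $p=1/4$.

**Theorem 2.** *Under Assumption 3, consider Fourier features of any continuous shift-invariant kernel. Let $N_k^Q$ be the maximal leverage of $k$ on $Q=[0,L]^d$ with Lebesgue measure. There is $C$, depending only on $d$ and $\rho_{\mathcal X}$, such that for each $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{M\ge1}N_{k+k_M}(\lambda)\le C\delta^{-1}N_k^Q(\lambda).$$
*For every Matérn kernel, the right side is $O(\delta^{-1}\lambda^{-p})$, and the norm condition holds with every $r\in(p,1)$.*

The next theorem shows that neither the exponent $q$ nor the restriction $p<1/2$ in Theorem 1 can be improved.

**Theorem 3.** *Suppose Assumption 3 holds.*

1. *Radial features violate the norm condition for every $r<p/(1-p)$.*
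2. *ReLU features violate it for every $r<3/11$.*
3. *Every Matérn kernel with $p\ge1/2$, including the Laplace kernel, has a feature map satisfying Assumption 1 that violates it for every $r<1$.*

**Comparison to Previous Results** Yashima et al. (2021) embed $\mathcal H_{k+k_M}$ in a Sobolev space of order $s$, using the moment $\mathbb E|\omega|^{2s}$. For a Matérn kernel this requires $s<\nu$. Their argument therefore reaches at best exponents above $d/(2\nu)=q$, and gives nothing when $\nu\le d/2$. Theorem 1 obtains $q$ for arbitrary bounded features. Theorem 2 improves it to $p$ for Fourier features and covers every $\nu>0$.

The closest recent result is due to Wang (2026), who uses a variational identity to transfer a leverage bound from a kernel to its random features. That bound holds outside a small exceptional set of inputs and under a lower bound on $M$, which is of order $\lambda^{-1}$ up to logarithms without further assumptions. Our bounds hold at every input and for every $M$. Theorem 3 shows that this uniformity changes the exponent. The proof of Theorem 1 is related to the known loss of smoothness between an RKHS and the paths of a process with that covariance (Steinwart, 2019).

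## 4 Main Result

In this section $g_*=mh$, where $h\in\mathcal H_k$ is fixed, $|h|\ge1$ on $\mathcal X$, and $0<m\le1/\|h\|_\infty$. Constants may depend on $h$, the feature map and $\rho_{\mathcal X}$, but not on $m$, $\lambda$ or $M$.

**Theorem 4.** *Under Assumption 3, consider either of the following cases.*

* *The features are radial, $h$ is a finite linear combination of functions $b_{z,w}$, and*
$$\theta(a)=\min\Big\{\frac{pa}{1-2p},\ \max\{1-a,\ p\}\Big\}.$$
* *The features are ReLU, $h$ is constant on each interval of $\mathcal X$, and*
$$\theta(a)=\min\Big\{\frac{3a}2,\ \max\Big\{\frac{1-a}3,\ \frac14\Big\}\Big\}.$$

*Let $\lambda\to0$ and $M=\lambda^{-a+o(1)}$ with $a>0$. For every $\epsilon>0$, with probability tending to one over the features, the following holds for all $m$:*
$$\lambda^{\epsilon}\min\big\{m^2\lambda^{\theta(a)},\ m\lambda^{(1+\theta(a))/2}\big\}\ \le\ I_{k_M}(\lambda)\ \le\ m^2\lambda^{\theta(a)-\epsilon}.$$
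*In particular, $I_{k_M}(\lambda)=m^2\lambda^{\theta(a)+o(1)}$ whenever $m^2\le\lambda^{1-\theta(a)}$.*

Any assignment of classes to the cubes can be realized, since Gaussian bumps span a dense subspace of $C(\mathcal X)$.

A larger $\theta$ means slower convergence. For radial features, $\theta$ rises to $q=p/(1-p)$ at $a=1-q$, falls to $p$ at $a=1-p$, and then stays constant. For ReLU features, it rises to $3/11$ at $a=2/11$ and returns to $1/4$ at $a=1/4$. The first peak comes from one unusually narrow feature, and the second from three unusually close knots.

The next theorem shows that the radial peak is the worst possible, and that Fourier features have no such peak.

**Theorem 5.** *Put $r=q$ in the setting of Theorem 1. For Fourier features of a Matérn kernel under Assumption 3, put $r=p$. For every $\delta\in(0,1)$ there are $c,C>0$ such that, for each sufficiently small $\lambda$, the following holds with probability at least $1-\delta$. For all $m^2\le\lambda^{1-r}$,*
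$$I_{k_M}(\lambda)\ge c\,m^2\lambda^r$$
*simultaneously for all $M$ satisfying*
$$\min_{f\in\mathcal H_{k_M}}\big(\|f-h\|_2^2+\lambda\|f\|_{k_M}^2\big)\le c\lambda^r,\tag{2}$$
*and every $M\ge C\lambda^{-r}$ satisfies (2).*

*Under Assumption 3, the exact Matérn kernel has $I_k(\lambda)\asymp m^2\lambda^p$ for small $\lambda$ and $m^2\le\lambda^{1-p}$.*

In this range of margins, Theorem 5 improves the exponent $m^2\lambda^2$ of Yashima et al. (2021) to $m^2\lambda^r$. It also reduces the sufficient number of features from order at least $\lambda^{-6}$ to order $\lambda^{-r}$.

**Dependence on the Margin and the Solver** The two bounds in Theorem 4 match only for small margins. For radial features with $p>\sqrt2-1$, however, we have $q>(1+p)/2$, so they prove non-monotonicity even at a constant margin. The upper bound on the exponent uses only that the algorithm converges in probability to the regularized population minimizer for every label distribution. No other solver with this property can remove the peak.

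**Dependence on $\lambda$** Within a Gaussian universality framework, Simon et al. (2024) show that optimal regularization makes the test error of random features regression monotone in $M$. The analogous statement fails for the error exponent, because a rare group of inputs can force $\lambda$ to be small.

Take either case of Theorem 4 and add two isolated points $x_+,x_-$. Use the marginal
$$\tfrac12\rho_{\mathcal X}+(\tfrac12-m)\delta_{x_+}+m\,\delta_{x_-},$$
and set $g_*=mh$ on $\mathcal X$ and $g_*(x_\pm)=\pm1$. With probability $1/3$ each, a feature is an original feature extended by zero, the function $\mathbf 1_{\{x_+,x_-\}}$, or the function $\mathbf 1_{\{x_+\}}$.

**Corollary 1.** *In this problem, let $m\to0$ and $M=m^{-a+o(1)}$ with $a>0$. Then, in probability,*
$$\sup_{\lambda>0}I_{k_M}(\lambda)=m^{2+\theta(a)+o(1)}.$$

**Computational Viewpoint** Asymptotically, each factor of $e$ in the error costs about $1/I$ samples. Consider the Matérn kernel with $\nu=3/2$ in the plane and a small margin. Up to subpolynomial factors, this cost is as follows.

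| Number of features | Radial features | Fourier features |
|---|---|---|
| $\lambda^{-1/5}$ | $m^{-2}\lambda^{-2/5}$ | at most $m^{-2}\lambda^{-2/5}$ if (2) holds |
| $\lambda^{-1/3}$ | $m^{-2}\lambda^{-2/3}$ | at most $m^{-2}\lambda^{-2/5}$ if (2) holds |
| $\lambda^{-1/2}$ | $m^{-2}\lambda^{-1/2}$ | at most $m^{-2}\lambda^{-2/5}$ |
| $\lambda^{-3/5}$ | $m^{-2}\lambda^{-2/5}$ | at most $m^{-2}\lambda^{-2/5}$ |

Two unbiased approximations of one kernel, with the same number of features, can thus need polynomially different numbers of samples.

## 5 Conclusion

The exponential rate of classification with random features depends on both the number of features and the representation chosen for the kernel. In the worst case the interpolation exponent $p$ becomes $p/(1-p)$, while Fourier features preserve it. We have not determined the exact rate at constant margins or the profile of ReLU features in higher dimensions.

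# Appendix

## A Notation and Useful Lemmas

For a finite signed measure $\mu$, put $\kappa[\mu]=\iint\kappa\,d\mu\,d\mu$. This is the squared norm of $f\mapsto\int f\,d\mu$ on $\mathcal H_\kappa$. Moreover, $k_M[\mu]$ is the average of the variables $(\int\varphi_i\,d\mu)^2$, whose mean is $k[\mu]$.

Sample means form a reverse martingale. Thus, for nonnegative i.i.d. variables $W_i$, Doob's inequality gives
$$\mathbb P\Big(\sup_{M\ge1}\frac1M\sum_{i\le M}W_i>\frac{\mathbb EW_1}\delta\Big)\le\delta.\tag{3}$$

The following dual formula is standard.

**Lemma 1.** *For a continuous kernel $\kappa$ and $x\in\mathcal X$,*
$$\sup_{f\ne0}\frac{f(x)^2}{\|f\|_2^2+\lambda\|f\|_\kappa^2}=\min_{v\in L^2(\rho_{\mathcal X})}\Big\{\|v\|_2^2+\frac1\lambda\kappa[\delta_x-v\rho_{\mathcal X}]\Big\}.$$

*Proof.* Put $\mu=\delta_x-v\rho_{\mathcal X}$. Cauchy–Schwarz applied to $f(x)=\langle v,f\rangle_2+\int f\,d\mu$ gives "$\le$". For equality, let $v\in\mathcal H_\kappa$ represent evaluation at $x$ in the inner product $\langle\cdot,\cdot\rangle_2+\lambda\langle\cdot,\cdot\rangle_\kappa$. Then $\int f\,d\mu=\lambda\langle v,f\rangle_\kappa$, and both sides equal $\|v\|_2^2+\lambda\|v\|_\kappa^2$. ∎

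**Local filters.** Suppose Assumption 3 holds and fix an integer $n\ge1$. Choose a polynomial $\chi$ such that $\int_{[0,1]^d}\chi P=P(0)$ for all polynomials $P$ of degree less than $n$. Split every cube of $\mathcal X$ into $2^d$ equal subcubes. On each subcube, fix a diagonal sign matrix $U$ such that $x+U[0,L]^d\subset\mathcal X$ for all its points $x$. For $0<t\le L$, define
$$\int f\,d\mu_{x,t}=f(x)-\int_{[0,1]^d}\chi(u)f(x+tUu)\,du.$$
Then $\mu_{x,t}=\delta_x-v\rho_{\mathcal X}$ with $\|v\|_2^2\lesssim t^{-d}$. Lemma 1 and Taylor's formula give
$$N_\kappa(\lambda)\lesssim t^{-d}+\lambda^{-1}\sup_x\kappa[\mu_{x,t}],\tag{4}$$
$$\Big|\int f\,d\mu_{x,t}\Big|\lesssim\min\Big\{\|f\|_\infty,\ t^n\max_{|\alpha|=n}\|\partial^\alpha f\|_\infty\Big\}.\tag{5}$$

For the Matérn kernel and $n>\nu$, applying (5) to complex exponentials yields
$$k[\mu_{x,t}]\lesssim\int\min\{1,t|\omega|\}^{2n}(1+|\omega|^2)^{-\nu-d/2}\,d\omega\lesssim t^{2\nu}.\tag{6}$$
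Taking $t=\lambda^{1/(2\nu+d)}$ proves Assumption 2 for small $\lambda$. For the remaining $\lambda$, use $N_k(\lambda)\le\sup_xk(x,x)/\lambda$.

For ReLU features take $n=2$. Then
$$\Big|\int\varphi(\cdot,z)\,d\mu_{x,t}\Big|\lesssim t\,\mathbf 1\{|z-x|\le t\}.\tag{7}$$
Hence $k[\mu_{x,t}]\lesssim t^3$, and Assumption 2 holds with $p=1/4$.

**The radial representation.** We have $\int e^{-D^2}dz\lesssim(1+w)^d$. Since $2\nu>d$, the measure $\tau$ can be normalized, and
$$\mathbb Ee^{D^2}<\infty,\qquad\tau(w\le t)\lesssim t^{2\nu-d}\quad(t\le1).\tag{8}$$
Integrating over $z$ shows that $k(x,x')$ is proportional to
$$\int_0^\infty w^{2\nu-1}e^{-w^2/2}e^{-|x-x'|^2/(2w^2)}\,dw.$$
Its Fourier transform is proportional to $\int_0^\infty w^{2\nu+d-1}e^{-w^2(1+|\omega|^2)/2}dw$, and hence to $(1+|\omega|^2)^{-\nu-d/2}$.

## B Proof of Theorem 1

Let $(s_j,u_j)$ be the eigenpairs with $s_j>0$ of the integral operator of $k$. The $u_j$ are continuous and orthonormal in $L^2(\rho_{\mathcal X})$, and the $\sqrt{s_j}u_j$ are orthonormal in $\mathcal H_k$. Let $P_s$ project onto the span of those $u_j$ with $s_j>s$.

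Every $f$ in the range of $P_s$ has $s\|f\|_k^2\le\|f\|_2^2$. By Assumption 2,
$$\|f\|_\infty^2\le2Ks^{-p}\|f\|_2^2.$$
Consequently $v_x=\sum_{s_j>s}u_j(x)u_j$ satisfies $\|v_x\|_2^2\le2Ks^{-p}$. Integrating over $x$ gives $\operatorname{rank}P_s\le2Ks^{-p}$.

Since $\mathbb E\langle\varphi_1,u_j\rangle_2^2=s_j$, these two bounds imply
$$\mathbb E\|(P_{s/2}-P_s)\varphi_1\|_\infty^2\le\big(2K(s/2)^{-p}\big)^2s\le8K^2s^{1-2p}.$$
Almost surely, $\varphi_1$ is orthogonal to the null space of the integral operator. Therefore $\varphi_1-P_s\varphi_1$ is the $L^2$ sum of these increments at the levels $s,s/2,s/4,\dots$. Because $p<1/2$, the series also converges uniformly almost surely, and by continuity the identity holds everywhere. Minkowski's inequality shows that $W_i=\|\varphi_i-P_s\varphi_i\|_\infty^2$ has
$$\mathbb EW_i\le\frac{8K^2}{(1-2^{p-1/2})^2}\,s^{1-2p}.$$

For every $x$,
$$(k+k_M)[\delta_x-v_x\rho_{\mathcal X}]\le\mathbb EW_1+\frac1M\sum_{i\le M}W_i.$$
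By Lemma 1 and (3), with probability at least $1-\delta$,
$$\sup_MN_{k+k_M}(\lambda)\lesssim s^{-p}+\frac{s^{1-2p}}{\delta\lambda}.$$
The choice $s=\lambda^{1/(1-p)}$ proves the first claim.

For the second, apply this bound at $\lambda=2^{-j}$, $j\ge0$, with failure probability $\delta/(2(j+1)^2)$. The maximal leverage is nonincreasing in $\lambda$ and is at most $2R^2/\lambda$. Hence, for any $r\in(q,1)$, with probability at least $1-\delta$ we have $N_{k+k_M}(\lambda)\lesssim\delta^{-1}\lambda^{-r}$ for all $\lambda$ and $M$. This gives the norm condition. ∎

## C Proof of Theorem 2

For each vertex $z$ of $Q$, Lemma 1 applied on $Q$ gives a measure $\mu_z=\delta_z-v_z\,dx$ with
$$\|v_z\|_{L^2(Q)}^2+\lambda^{-1}k[\mu_z]\le N_k^Q(\lambda).$$
Put $W_i=\sum_z|\int e^{\mathrm i\omega_i^\top u}\,d\mu_z(u)|^2$. Then $\mathbb EW_i=\sum_zk[\mu_z]\le2^d\lambda N_k^Q(\lambda)$.

Every $x\in\mathcal X$ is a vertex of a translate of $Q$ contained in $\mathcal X$. Translating the corresponding $\mu_z$ gives a measure $\mu=\delta_x-v\rho_{\mathcal X}$ with $\|v\|_2^2\lesssim N_k^Q(\lambda)$. Translation preserves the modulus of the Fourier transform, so
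$$(k+k_M)[\mu]\le\mathbb EW_1+\frac2M\sum_{i\le M}W_i.$$
The right side does not depend on $x$. Lemma 1 and (3) now give the first claim.

For Matérn kernels, (4) and (6) applied on $Q$ give $N_k^Q(\lambda)\lesssim\lambda^{-p}$. The norm condition follows as at the end of Appendix B. ∎

## D Bounds on the Error Exponent

In this appendix $\kappa$ is a fixed continuous kernel with $\kappa(x,x)\le R^2$, and $g_*$ is allowed to vanish. Put $F_t(g)=l(g(x_t),y_t)+\frac\lambda2\|g\|_\kappa^2$. We draw an extra sample at time $T+1$, which does not affect $\bar g_{T+1}$. Sums over $t$ run from $1$ to $T+1$.

We start with the weighted telescoping argument of Lacoste-Julien et al. (2012).

**Lemma 2.** *For every sample sequence and every $f\in\mathcal H_\kappa$,*
$$\sum_t\alpha_t\big(F_t(g_t)-F_t(f)\big)\le\frac{\lambda\gamma^2\|f\|_\kappa^2}{2T^2}+\frac{8R^2}{\lambda T}.$$
*For every data distribution, $\bar g_{T+1}$ converges uniformly in probability to the regularized population minimizer.*

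*Proof.* Since $\eta_t\lambda\le1$ and $|\partial_\zeta l|\le1$, induction gives $\|g_t\|_\kappa\le R/\lambda$. Thus $\|\nabla F_t(g_t)\|_\kappa\le2R$. With $d_t=\|g_t-f\|_\kappa$, strong convexity gives
$$d_{t+1}^2\le(1-\eta_t\lambda)d_t^2-2\eta_t\big(F_t(g_t)-F_t(f)\big)+4R^2\eta_t^2.$$
Put $s=\gamma+t$ and multiply by $\lambda s(s-1)/4$:
$$(s-1)\big(F_t(g_t)-F_t(f)\big)\le\frac\lambda4\big[(s-1)(s-2)d_t^2-s(s-1)d_{t+1}^2\big]+\frac{4R^2}\lambda.$$
Summing and dividing by $(T+1)(2\gamma+T)/2$ proves the inequality.

Now let $f$ be the population minimizer and take expectations. Convexity and strong convexity bound $\frac\lambda2\mathbb E\|\bar g_{T+1}-f\|_\kappa^2$ by the same right side. Finally, $\|\cdot\|_\infty\le R\|\cdot\|_\kappa$. ∎

The first proposition says that small leverage guarantees a large exponent. It uses the classical exponential moment bound for the logarithmic loss (see Zhang, 2006).

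**Proposition 1.** *Let $N\ge N_\kappa(\lambda)$, $0<m\le1$, and*
$$\xi=10^{-5}\min\Big\{\frac{m^2}N,\ \frac mR\sqrt{\frac\lambda N}\Big\}.$$
*Suppose some $f\in\mathcal H_\kappa$ satisfies $\|f-g_*\|_\infty\le m/2$ and $\|f-g_*\|_2^2+\lambda\|f\|_\kappa^2\le\xi$. Then, for $T\ge\max\{\gamma,16R^2/(\lambda\xi)\}$,*
$$\mathbb P\big(\|\bar g_{T+1}-g_*\|_\infty\ge m\big)\le2e^{-T\xi}.$$
*In particular, $I_\kappa(\lambda)\ge\xi$ if $|g_*|\ge m$ wherever $g_*\neq0$.*

*Proof.* Define
$$\Delta_t(g)=l(g(x_t),y_t)-l(g_*(x_t),y_t),\qquad\Lambda(v)=\int\min\{1,v^2\}\,d\rho_{\mathcal X}.$$
On $[-2,2]$ we have $\sigma'\ge1/10$, so $|\sigma(g)-\sigma(g_*)|\ge\min\{1,|g-g_*|\}/10$. The Hellinger affinity of two laws at total variation distance $v$ is at most $1-v^2/2$. Hence, for each fixed $g$,
$$\mathbb Ee^{-\Delta_t(g)/2}\le1-\frac{\Lambda(g-g_*)}{200}.$$
Since $|f|\le2$ and $\sigma'\le1/4$, we also have
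$$\mathbb Ee^{\Delta_t(f)}=1+\int\frac{(\sigma(f)-\sigma(g_*))^2}{\sigma'(f)}\,d\rho_{\mathcal X}\le1+\|f-g_*\|_2^2.$$

The numbers $\zeta_t=(T+1)\alpha_t/4$ are at most $1/2$, and $g_t$ is determined before sample $t$. Jensen's inequality and successive conditioning show that both
$$\exp\sum_t\zeta_t\Big(\frac{\Lambda(g_t-g_*)}{100}-\Delta_t(g_t)\Big)\quad\text{and}\quad\exp\sum_t\zeta_t\big(\Delta_t(f)-\|f-g_*\|_2^2\big)$$
have expectation at most one. By Markov's inequality, with probability at least $1-2e^{-T\xi}$,
$$\sum_t\alpha_t\frac{\Lambda(g_t-g_*)}{100}\le\sum_t\alpha_t\Delta_t(g_t)+4\xi,\qquad\sum_t\alpha_t\Delta_t(f)\le\|f-g_*\|_2^2+4\xi.$$
The right side in Lemma 2 is at most $\xi$. Combining the three inequalities gives
$$\sum_t\alpha_t\Big(\frac{\Lambda(g_t-g_*)}{100}+\frac\lambda2\|g_t\|_\kappa^2\Big)\le10\xi.$$

Put $E_t=\Lambda(g_t-f)+\lambda\|g_t-f\|_\kappa^2$. Since $E_t\le2\Lambda(g_t-g_*)+2\lambda\|g_t\|_\kappa^2+2\xi$, we obtain $\sum_t\alpha_tE_t\le2002\,\xi$. Let $A_t=\|g_t-f\|_\infty$.

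* If $A_t\le1$, the definition of the maximal leverage gives $A_t^2\le NE_t$.
* If $A_t>1$, the same definition applied to $(g_t-f)/A_t$ gives $1\le NE_t$. Together with $A_t^2\le R^2E_t/\lambda$, this yields $A_t\le R\sqrt{N/\lambda}\,E_t$.

Therefore
$$\|\bar g_{T+1}-f\|_\infty\le\sum_t\alpha_tA_t\le\sqrt{2002N\xi}+2002R\sqrt{N/\lambda}\;\xi<m/2.$$
Adding $\|f-g_*\|_\infty\le m/2$ completes the proof. ∎

The second proposition says that one weakly penalized bump limits the exponent. It uses a change of measure in the manner of Bahadur (1960).

**Proposition 2.** *Let $\|g_*\|_\infty\le B\le1$, and let $g_*$ have a constant nonzero sign on a measurable set $S$. Suppose $f,\psi\in\mathcal H_\kappa$ satisfy $\psi\ge1$ on $S$ and*
$$\|f-g_*\|_2^2+\lambda\|f\|_\kappa^2+4B^2\lambda\|\psi\|_\kappa^2<B^2\rho_{\mathcal X}(S)/10.\tag{9}$$
*Then $I_\kappa(\lambda)\le B^2\|\psi\|_2^2/2$.*

*Proof.* We treat $g_*>0$ on $S$; the other case is symmetric. Let $\rho'$ have marginal $\rho_{\mathcal X}$ and Bayes rule $g'=g_*-2B\psi$. Then $g'\le-B$ on $S$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. Thus
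$$\mathrm{KL}(\rho'\|\rho)\le B^2\|\psi\|_2^2/2.$$

Let $\mathcal L'$ be the expected logistic loss under $\rho'$, and let $g^\circ$ be its regularized minimizer. The excess loss is an averaged Bernoulli divergence. Comparing $g^\circ$ with $f-2B\psi$ and using (9), we get
$$\mathcal L'(g^\circ)-\mathcal L'(g')\le\tfrac18\|f-g_*\|_2^2+\tfrac\lambda2\|f-2B\psi\|_\kappa^2<B^2\rho_{\mathcal X}(S)/10.$$
If $g^\circ\ge0$ almost everywhere on $S$, Pinsker's inequality would bound the left side below by
$$2\big(\sigma(B)-\tfrac12\big)^2\rho_{\mathcal X}(S)\ge B^2\rho_{\mathcal X}(S)/10,$$
a contradiction. So $g^\circ$ lies below a negative constant on some $S'\subset S$ of positive measure.

Let $\mathcal E_T$ be the event that $\bar g_{T+1}<0$ on $S'$. By Lemma 2, $\mathbb P_{\rho'}(\mathcal E_T)\to1$. The data processing inequality gives
$$T\,\mathrm{KL}(\rho'\|\rho)\ge\mathbb P_{\rho'}(\mathcal E_T)\log\frac1{\mathbb P_\rho(\mathcal E_T)}-\log2.$$
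On $\mathcal E_T$, the excess error under $\rho$ is at least the positive constant $\int_{S'}|2\sigma(g_*)-1|\,d\rho_{\mathcal X}$. Dividing by $T$ and taking the upper limit proves the claim. ∎

## E Structure of the Random Feature Space

**Proposition 3.** *In either case of Theorem 4, write $\theta=\theta(a)\in(0,1)$. For every sufficiently small $\epsilon>0$, the following hold with probability tending to one.*

1. *$N_{k_M}(\lambda)\le\lambda^{-\theta-\epsilon}$.*
2. *There are a cube $S\subset\mathcal X$ and $\psi\in\mathcal H_{k_M}$ such that $\psi\ge1$ on $S$ and*
$$\rho_{\mathcal X}(S)\asymp\lambda^{\theta-\epsilon},\qquad\|\psi\|_2^2\lesssim\lambda^{\theta-\epsilon},\qquad\lambda\|\psi\|_{k_M}^2=o(\lambda^{\theta-\epsilon}).$$
3. *There is $f\in\mathcal H_{k_M}$ with $\|f-h\|_\infty\le\lambda$ and $\|f\|_{k_M}^2\le\lambda^{-\epsilon}$.*

All assertions about the sampled features in the two proofs below hold with probability tending to one.

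### E.1 Proof for Radial Features

*Part 1.* By (8), all sampled features have $D_i\le\log M$ and $w_i\ge M^{-1/(2\nu-d)}/\log M$. For $x\in\mathcal X$, put $y=|x-z|/w\ge D$. Then
$$|\partial^\alpha\varphi(x)|\lesssim w^{-|\alpha|}(1+y)^{|\alpha|}e^{-(y^2-D^2)}\lesssim\Big(\frac{1+D}w\Big)^{|\alpha|},$$
because $y^2-D^2\ge(y-D)^2$ and $1+y\le(1+D)(1+y-D)$. Hence
$$\|\partial^\alpha\varphi_i\|_\infty\lesssim w_0^{-|\alpha|},\qquad w_0=M^{-1/(2\nu-d)}/\log^2M.\tag{10}$$
Use (4) and (5) with $t=w_0\lambda^{1/(2n)}$. Since $d/(2\nu-d)=p/(1-2p)$,
$$N_{k_M}(\lambda)\le\lambda^{-pa/(1-2p)-d/(2n)-o(1)}.\tag{11}$$

For a second bound, take $t=\lambda^{1/(2\nu+d)}$ and $n>\nu$. By (5) and (6), $k_M[\mu_{x,t}]$ is an average of bounded nonnegative variables with mean $O(t^{2\nu})$. By Bernstein's inequality it is $O(t^{2\nu}+s/M)$ with probability at least $1-e^{-s}$.

Take a union bound over a net of mesh $w_0/M$ in each subcube, which has $M^{O(1)}$ points. By (10), the map $x\mapsto k_M[\mu_{x,t}]$ is $O(1/w_0)$-Lipschitz on each subcube. Thus (4) gives
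$$N_{k_M}(\lambda)\lesssim\lambda^{-p}+\frac{\log M}{M\lambda}.\tag{12}$$
Part 1 follows from (11), with $n$ large, and (12).

*Part 2.* Let $t^d=\lambda^{\theta-\epsilon}$ and fix one cube of $\mathcal X$. The expected number of features with center in this cube and width in $[t,2t]$ is of order $Mt^{2\nu-d}$. This tends to infinity because $\theta\le pa/(1-2p)$, so the actual number has the same order.

Divide the cube into $O(t^{-d})$ cells with sides in $[t,2t]$. Some cell $S$ contains $J\gtrsim\max\{1,Mt^{2\nu}\}$ of these centers. Each corresponding feature is at least $Re^{-4d}$ on $S$ and has squared $L^2$ norm $O(t^d)$. Let $\psi$ be their average multiplied by $e^{4d}/R$. By (1), $\|\psi\|_{k_M}^2\lesssim M/J$, and so
$$\frac{\lambda\|\psi\|_{k_M}^2}{t^d}\lesssim\min\big\{\lambda^{1-a-\theta+\epsilon+o(1)},\ \lambda^{1-(\theta-\epsilon)/p}\big\}.$$
This tends to zero because $\theta\le1-a$ or $\theta\le p$.

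*Part 3.* It suffices to approximate a single $b_\omega$, where $\omega=(z,w)$. Fix points $u_j\in\mathbb R^{d+1}$ that are unisolvent for polynomials of degree less than $n$. There is $c>0$ such that the balls of radius $c$ around them are disjoint and have the following property. For any choice of one point $u_j'$ from each ball, there are uniformly bounded weights $c_j$ with $\sum_jc_jP(u'_j)=P(0)$ for all these polynomials.

Assume $\epsilon<a$ and put $s=\lambda^{\epsilon/(2d+2)}$. The density of $\tau$ is bounded below near $\omega$. Each ball of radius $cs$ around $\omega+su_j$ therefore contains at least $J\asymp Ms^{d+1}$ sampled parameters, and $J\to\infty$.

Form $J$ disjoint groups, each with one parameter from every ball. By Taylor's formula in the parameter, the weighted sum of the bumps in a group is uniformly within $O(s^n)$ of $b_\omega$. Let $f$ be the average over the groups. Since $b_{\omega_i}=e^{-D_i^2}\varphi_i/R$, (1) gives $\|f\|_{k_M}^2\lesssim M/J\lesssim\lambda^{-\epsilon/2}$. Choosing $n$ with $s^n=o(\lambda)$ completes the proof. ∎

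### E.2 Proof for ReLU Features

*Part 1.* Put $s=M^{-3/2}/\log M$. The probability that three knots lie in some interval of length $s$ is $O(M^3s^2)$. The probability that a knot lies within $s$ of an endpoint of $\mathcal X$ is $O(Ms)$. Both tend to zero.

A function $f\in\mathcal H_{k_M}$ is piecewise linear, so $|f|$ attains its maximum on $\mathcal X$ at a knot or an endpoint. Outside the two events above, that point borders a linear piece in $\mathcal X$ of length at least $s/2$. The Lebesgue integral of $f^2$ over this piece is at least $s\|f\|_\infty^2/8$. Hence
$$N_{k_M}(\lambda)\lesssim M^{3/2}\log M.$$

Next put $t=\lambda^{\max\{(1-a)/3,\,1/4\}}$. By Bernstein's inequality and a union bound over a grid, every interval of length $2t$ contains $O(Mt+\log M)$ knots. From (4) and (7),
$$N_{k_M}(\lambda)\lesssim\frac1t+\frac{t^3}\lambda+\frac{t^2\log M}{M\lambda}\le\frac{\lambda^{-o(1)}}t.$$
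The two bounds prove Part 1.

*Part 2.* Put $t=\lambda^{\theta-\epsilon}$ and $J=\lceil Mt/4\rceil$. In one interval of $\mathcal X$, place order $1/t$ disjoint blocks, each made of five consecutive cells of length $t$. Call a block good if its first, third and fifth cells each contain at least $J$ knots.

Let $M'$ be an independent Poisson variable with mean $M/2$. Then $M'\le M$ with probability tending to one, and the first $M'$ knots have independent Poisson counts in the cells. By the Paley–Zygmund inequality, these knots make each block good with probability $\gtrsim\min\{1,Mt\}^3$, independently. The expected number of good blocks is therefore $\gtrsim\min\{1/t,M^3t^2\}$. This tends to infinity because $\theta\le3a/2$, so a good block exists.

In that block, form $J$ disjoint triples with one knot from each of the three cells. Each triple defines a hat function of height one, which is a combination of its three features with coefficients $O(1/t)$. The hat vanishes outside the block and is at least $1/3$ on the middle cell $S$.

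Let $\psi$ be three times the average of the hats. Then $\|\psi\|_2^2\lesssim t$ and $\|\psi\|_{k_M}^2\lesssim M/(Jt^2)$. Consequently
$$\lambda\|\psi\|_{k_M}^2/t\lesssim\min\{\lambda Mt^{-3},\ \lambda t^{-4}\}\to0,$$
because $\theta\le(1-a)/3$ or $\theta\le1/4$.

*Part 3.* Consider a gap between two intervals of $\mathcal X$, or the gap to the left of $\mathcal X$ in $[0,1]$. Its left and right thirds each contain order $M$ knots. Form order $M$ disjoint pairs $z<z'$ from these thirds, and average the ramps
$$\frac{(x-z)_+-(x-z')_+}{z'-z}.$$
The average equals $0$ to the left of the gap and $1$ to its right, and it has norm $O(1)$ by (1). On $\mathcal X$, the function $h$ is a fixed linear combination of these averages. ∎

## F Proof of Theorem 3

The norm condition with exponent $r$ implies that, with probability at least $1/2$,
$$N_{k_M}(\lambda)\le N_{k+k_M}(\lambda)\lesssim\lambda^{-r}.$$
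Part 2 of Proposition 3 gives $N_{k_M}(\lambda)\gtrsim\lambda^{-\theta(a)+\epsilon}$ with probability tending to one. Hence $r\ge\theta(a)$ for every $a>0$. The choices $a=1-q$ and $a=2/11$ prove the first two claims.

For the third, let $k$ be a Matérn kernel with $\nu\le d/2$, and choose $\nu_j>d/2$ with $\nu_j\to d/2$. Rescale the radial features of order $\nu_j$ so that they are bounded by one and the spectral density of their kernel $k^{(j)}$ is at most that of $k$. With probability $2^{-j-1}$, $j\ge1$, draw a feature of type $j$. With probability $1/2$, draw a suitably scaled Fourier feature of the positive definite kernel
$$2\Big(k-\sum_{j\ge1}2^{-j-1}k^{(j)}\Big).$$
This mixture represents $k$ and satisfies Assumption 1.

For fixed $j$, the fraction of features of type $j$ tends to $2^{-j-1}$. Part 2 of Proposition 3 applies to these features, with norms changed by a bounded factor. The argument above gives $r\ge d/(2\nu_j)$ for every $j$, so $r\ge1$. ∎

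## G Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Take $\epsilon<(1-\theta)/3$ small, and let $f,\psi,S$ be given by Proposition 3. For every $m$,
$$\|mf-g_*\|_\infty\le m\lambda,\qquad\|mf-g_*\|_2^2+\lambda\|mf\|_{k_M}^2\le2m^2\lambda^{1-\epsilon}.$$
With $N=\lambda^{-\theta-\epsilon}$, the quantity in Proposition 1 is
$$\xi\asymp\min\{m^2\lambda^{\theta+\epsilon},\ m\lambda^{(1+\theta+\epsilon)/2}\}.$$
By the choice of $\epsilon$, this exceeds $2m^2\lambda^{1-\epsilon}$ for small $\lambda$, uniformly in $m\le1$. Proposition 1, applied to $mf$, gives $I_{k_M}(\lambda)\ge\xi$.

Now put $B=m\|h\|_\infty$. The function $h$ has constant sign on $S$. With $mf$ in place of $f$, the left side of (9) is $o(m^2\lambda^{\theta-\epsilon})$, while the right side has order $m^2\lambda^{\theta-\epsilon}$. Proposition 2 gives $I_{k_M}(\lambda)\lesssim m^2\lambda^{\theta-\epsilon}$. Since $\epsilon$ is arbitrary, the constants can be absorbed. ∎

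*Proof of Theorem 5.* By Theorem 1 or 2, with probability at least $1-\delta/3$ we have $N_{k+k_M}(\lambda)\le N:=C_1\lambda^{-r}$ for all $M$. For $m^2\le\lambda^{1-r}$, the quantity $\xi$ in Proposition 1 is at least $cm^2\lambda^r$ for some $c>0$. Use this $c$ in (2), and take $\lambda$ so small that $\lambda\|h\|_k^2\le c\lambda^r$.

If $f$ satisfies the bound in (2), then $\|mf-g_*\|_2^2+\lambda\|mf\|_{k_M}^2\le\xi$. By (1),
$$\|mf-g_*\|_\infty^2\le N\big(\xi+\lambda\|g_*\|_k^2\big)\le2N\xi\le m^2/4.$$
Proposition 1 now gives the stated lower bound.

To verify (2), write $h=\mathbb E[\beta(\omega_1)\varphi_1]$ with $\mathbb E\beta(\omega_1)^2=\|h\|_k^2$, and put $f_M=\frac1M\sum_{i\le M}\beta(\omega_i)\varphi_i$. Then $\|f_M\|_{k_M}^2\le\frac1M\sum_{i\le M}\beta(\omega_i)^2$. Also, $\|f_M-h\|_2^2$ is a reverse submartingale with mean at most $R^2\|h\|_k^2/M$. By Doob's inequality, with probability at least $1-2\delta/3$,
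$$\sup_{M\ge M_0}\big(\|f_M-h\|_2^2+\lambda\|f_M\|_{k_M}^2\big)\le\frac{3\|h\|_k^2}\delta\Big(\frac{R^2}{M_0}+\lambda\Big).$$
This is at most $c\lambda^r$ for $M_0=\lceil C\lambda^{-r}\rceil$, with $C$ large and $\lambda$ small.

For the exact Matérn kernel, Proposition 1 with $f=g_*$ and $N=K\lambda^{-p}$ gives the lower bound. For the upper bound, dilate a fixed smooth compactly supported bump so that it equals one on a cube $S\subset\mathcal X$ of side $t$. The resulting $\psi$ satisfies $\|\psi\|_2^2\lesssim t^d$ and
$$\|\psi\|_k^2\lesssim\int|\hat\psi(\omega)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega\lesssim t^{-2\nu}.$$
Take $t=C_2\lambda^{1/(2\nu+d)}$ with $C_2$ large. For small $\lambda$, (9) holds with $f=g_*$ and $B=m\|h\|_\infty$. Proposition 2 gives $I_k(\lambda)\lesssim m^2\lambda^p$. ∎

## H Proof of Corollary 1

With probability tending to one, the frequencies $\pi_0,\pi_1,\pi_2$ of the three feature types lie in $[1/4,1/2]$. The kernel $k_M$ is block diagonal with blocks $\mathcal X$ and $\{x_+,x_-\}$. On either block, the iterates have the same law as in the auxiliary problem where the kernel and $g_*$ are set to zero off that block. The expected excess error is the sum of the two auxiliary expected excess errors.

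On the block $\mathcal X$, Proposition 3 applies at regularization level $m$. The factors $\pi_0$ and $1/2$ change its conclusions only by constants.

*Large $\lambda$.* Let $\beta_1$ and $\beta_1+\beta_2$ be the values of the regularized population minimizer at $x_-$ and $x_+$. The penalty on this block is $\frac\lambda2(\beta_1^2/\pi_1+\beta_2^2/\pi_2)$. The first-order conditions are
$$(\tfrac12-m)\big(\sigma(1)-\sigma(\beta_1+\beta_2)\big)=\frac{\lambda\beta_2}{\pi_2}=m\big(\sigma(\beta_1)-\sigma(-1)\big)+\frac{\lambda\beta_1}{\pi_1}.$$
If $\beta_1\le0$, the common value is at most $m$. For small $m$, the left side then forces $\beta_2\ge\beta_1+\beta_2\ge1/2$, and hence $\lambda\le2m$. So for $\lambda>2m$ the minimizer is positive at $x_-$, and Lemma 2 gives $I_{k_M}(\lambda)=0$.

*Small $\lambda$.* As in the proof of Theorem 4, (9) holds on the block $\mathcal X$ at $\lambda=2m$. Its left side is increasing in $\lambda$, so it holds for all $\lambda\le2m$ with the same $f$ and $\psi$. Thus $I_{k_M}(\lambda)\lesssim m^{2+\theta-\epsilon}$ throughout this range.

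*A matching choice.* Take $\lambda=cm$ with a small constant $c$. On the block $\mathcal X$, the bound $N_\kappa(cm)\le N_\kappa(m)/c$ and Proposition 1 give an exponent $\gtrsim m^{2+\theta+\epsilon}$.

On the two-point block, apply Proposition 1 with margin $1$, $R=1$, $N=1/m$ and $f=g_*$, whose squared norm is at most $20$. Its hypothesis follows from $20cm\le10^{-5}\sqrt c\,m$, which holds for small $c$. The exponent on this block is therefore $\gtrsim m$.

Hence $I_{k_M}(cm)\gtrsim m^{2+\theta+\epsilon}$. Since $\epsilon$ is arbitrary, the corollary follows. ∎
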